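# Population Games With Phase-Type Clocks: Concave Renewal Functions Characterize Game-Independent Convergence Guarantees for the Smith Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical convergence theorems for contractive population games assume that each agent revises its strategy at the jumps of a Poisson clock. This article determines how far that assumption can be relaxed among phase-type clocks, under which an agent passes through a finite network of exponentially timed sub-strategies between revisions. All results concern the deterministic approximation for large populations. For the Smith protocol, the answer depends on the clock's renewal function. If it is concave, then the dynamics are δ-passive and converge to the Nash set of every contractive game, provided that the probability of switching at a revision stays below a constant determined by the clock alone. If it is not concave, as for every Erlang clock with two or more stages, then no such constant exists. Under any bound on the switching probability, some strictly contractive game has an attracting limit cycle. For the whole class of impartial pairwise comparison protocols, such a constant exists only for the Poisson clock.

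## I. Introduction

In a population game, many agents repeatedly revise their strategies in response to payoffs that depend on the shares of the strategies in use [2]. A central result, due to Smith [3] and extended by Hofbauer and Sandholm [4], is that impartial pairwise comparison (IPC) protocols lead the population to the Nash set of every contractive game. Its value lies in its uniformity: it needs no information about the size, conditioning or sensitivity of the game. Fox and Shamma [5] traced this uniformity to an input-output property called δ-passivity, which also accommodates dynamic payoff mechanisms [6]. All of these results assume Poisson revision clocks.

### A. Revision Times Beyond the Poisson Clock

Kara, Martins and Arcak [1] observed that this assumption fails when an agent must finish several tasks before it can revise, and they introduced Erlang clocks. They proved that convergence survives in potential games. For strictly contractive games they gave a condition on the revision rate that involves the number of strategies and the conditioning of the game. They left open whether a condition is needed, and whether δ-passivity can be recovered.

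Both questions are instances of a broader one: *which clocks retain a convergence guarantee that is uniform over contractive games?* We answer it for phase-type clocks. These are the clocks that can be built from finitely many exponentially timed sub-strategies, and their inter-revision distributions are weakly dense among all distributions on $[0,\infty)$.

### B. Contributions and Earlier Work

The renewal function of a clock gives the expected number of revisions in the $t$ time units that follow a revision. We prove three results for phase-type clocks.

1. If the renewal function is concave, then the Smith dynamics are δ-passive and converge in every contractive game, as long as the switching probability is below a constant that depends only on the clock (Theorem 1 and Corollary 1).
2. Otherwise, under every bound on the switching probability, the Smith dynamics have an attracting limit cycle in some strictly contractive game (Theorem 2). The game and its number of strategies depend on the bound.
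3. A bound that works for all IPC protocols exists only for the Poisson clock (Theorem 3).

Thus the first question of [1] has a negative answer: convergence under Erlang clocks does not hold at every admissible rate. For the Smith protocol, δ-passivity can be recovered, but for clocks that are more irregular than the Poisson clock.

Other departures from the standard model include strategy-dependent Poisson rates [7] and delays in strategy revision [8]. The link between passivity and stability of higher-order dynamics is studied in [9], and for higher-order replicator dynamics in [10]. We know of no earlier δ-passivity result for the Smith protocol under non-exponential clocks.

Our proofs borrow the storage function of [3], [4]. The step from a monotone convolution kernel to a dissipation inequality follows the idea of Zames and Falb [11]. What makes it applicable is a convexity property of the Smith protocol (Proposition 2), which appears to be new. The counterexamples use lossless transfer of power between harmonics, as in the Manley–Rowe relations [12]. They also use symmetrization and interpolation of cycles, as in counterexamples for optimization algorithms [13].

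## II. Overview of the Framework

### A. Payoffs and Population Games

A single population has strategies $\{1,\dots,n\}$. Its state lies in the simplex $\Delta\subset\mathbb R^n$, whose tangent space is $T\Delta$. A game is a continuously differentiable map $\mathcal F:\mathbb R^n\to\mathbb R^n$. The *regret* of a state $\xi$ at a payoff vector $p$ is
$$\operatorname{Reg}(\xi,p):=\max_i p_i-\xi^\top p ,$$
and the Nash set is $\mathbb{NE}(\mathcal F):=\{\xi\in\Delta\mid \operatorname{Reg}(\xi,\mathcal F(\xi))=0\}$.

**Definition 1.** A game is *contractive* if $e^\top D\mathcal F(\xi)e\le0$ for all $\xi\in\Delta$ and $e\in T\Delta$. It is *strictly contractive* if the inequality is strict for $e\ne0$.

### B. Revision Protocols

**Definition 2.** An *IPC protocol* consists of Lipschitz functions $\phi_1,\dots,\phi_n$ that vanish on $(-\infty,0]$ and are positive on $(0,\infty)$. The *Smith protocol* has $\phi_j(d)=[d]_+:=\max(d,0)$.

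Agents revise at mean rate $\lambda>0$. A revising agent switches from $i$ to $j\neq i$ with probability $\phi_j(p_j-p_i)/\lambda$. As in [1], let
$$c:=\max_{i,\ \xi\in\Delta}\ \sum_j\phi_j\big(\mathcal F_j(\xi)-\mathcal F_i(\xi)\big).$$
Then $c/\lambda$ is the largest probability of switching at a revision, and the model requires $c\le\lambda$.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is a column of ones, and $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$.

## III. Phase-Type Evolutionary Dynamics

### A. Phase-Type Revision Times

A *clock* is specified by a probability row vector $\alpha\in\mathbb R^m$ and a nonsingular $m\times m$ sub-generator $S$ [14]. After a revision, the agent draws a sub-strategy from $\alpha$. It then moves among sub-strategies with rates $\lambda S$, and it revises again upon exit. The exit rates are $\lambda s$, where $s:=-S\mathbf 1$. We assume that every sub-strategy can be visited, and we scale $S$ so that the mean inter-revision time is $1/\lambda$.

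The generator $G:=S+s\alpha$ is irreducible, and its stationary row vector $\mu$ satisfies $\mu s=1$. In particular, $\bar s:=\max_l s_l\ge1$. The semigroup $e^{Gt}$ is exponentially stable on row vectors with zero sum. We can therefore fix $C_0,\gamma>0$ such that every probability row vector $\beta$ satisfies
$$|\beta e^{Gt}s-1|\le C_0e^{-2\gamma t},\qquad |\beta Ge^{Gt}s|\le C_0e^{-2\gamma t}.\tag{1}$$

For $\lambda=1$, the derivative of the renewal function is the *renewal density*
$$r(t):=\alpha e^{Gt}s .$$
It is analytic and tends to $1$. Taking Laplace transforms in the renewal equation shows that the clock is Poisson if and only if $r\equiv1$.

**Definition 3.** A clock is *concave* if its renewal function is concave, that is, if $r'\le0$.

### B. The Deterministic Approximation

Let $x_{i,l}$ be the share of agents in sub-strategy $l$ of strategy $i$, and let $x_i$ be row $i$ of the matrix $x$. The mean population state is $\bar x:=x\mathbf 1$. We also set $y:=xs$, so that $\lambda y_i$ is the rate at which users of strategy $i$ revise.

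As in [1], Kurtz's theorem [15] approximates a large population on bounded time intervals by the evolutionary dynamics model
$$\dot x=\lambda xG+v\alpha,\qquad v=\mathcal V(y,p),\tag{EDM}$$
where
$$\mathcal V_i(y,p):=\sum_j\big(y_j\phi_i(p_i-p_j)-y_i\phi_j(p_j-p_i)\big).$$
The state space consists of the nonnegative matrices of total mass one, and $\dot{\bar x}=v$. In closed loop $p=\mathcal F(\bar x)$, but we also treat $p$ as an input. The case $m=1$ is the standard model. With $m$ equal stages in series we obtain the Erlang model of [1], whose rate and protocol are $m$ times ours.

Rescaling time and dividing the protocol by $\lambda$ reduces (EDM) to $\lambda=1$. For the Smith protocol, one can divide the payoffs by $\lambda$ instead. **We take $\lambda=1$ in §III-C and in all proofs.**

### C. Prelude to Stability Analysis

The property that we characterize is the following.

**Definition 4.** A clock is *safe* for a class of protocols if there is an $\epsilon\in(0,1]$ with the following property. For every $n$, every protocol in the class and every strictly contractive game with $c\le\epsilon\lambda$, the state $\bar x$ converges to $\mathbb{NE}(\mathcal F)$ from every initial condition.

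Following [3], [4], put $\Psi_j(d):=\int_0^d\phi_j$ and
$$\psi_i(p):=\sum_j\Psi_j(p_j-p_i),\qquad D_i(p):=\sum_j\phi_j(p_j-p_i)\big(\psi_i(p)-\psi_j(p)\big).$$
If $p_j>p_i$, then $\psi_j<\psi_i$. Hence $D_i\ge0$, with equality exactly when $p_i$ is maximal. Direct computation gives
$$v^\top\psi=-y^\top D,\qquad \tfrac{d}{dt}(y^\top\psi)=\dot y^\top\psi+v^\top\dot p .$$
Variation of constants gives $y=x(0)e^{Gt}s+r*v$, and so
$$\dot y=x(0)Ge^{Gt}s+r(0)v+r'*v.\tag{2}$$
Combining these identities with (1) yields, for every $T\geq0$,
$$\int_0^T\dot{\bar x}^\top\dot p\;\ge\; r(0)\int_0^Ty^\top D-\int_0^T(r'*v)^\top\psi-\Big(\bar s+\frac{C_0}{2\gamma}\Big)\sup_{i,t}\psi_i .\tag{3}$$
The convolution term couples past switches to present payoffs. It vanishes for the Poisson clock.

**Proposition 1.** If $p$ is bounded and uniformly continuous and $\int_0^\infty y^\top D<\infty$, then $\dot{\bar x}$, $x-\bar x\mu$ and $\operatorname{Reg}(\bar x,p)$ tend to zero.

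*Proof.* Barbalat's lemma gives $y^\top D\to0$. Since $y^\top D=0$ implies $v=0$, compactness gives $v\to0$. The matrix $\tilde x:=x-\bar x\mu$ has zero row sums and satisfies $\dot{\tilde x}=\tilde xG+v(\alpha-\mu)$. Thus $\tilde x\to0$, and $y-\bar x=\tilde xs\to0$. It follows that $\bar x^\top D\to0$. Since $\bar x^\top D=0$ implies zero regret, compactness completes the proof. ∎

## IV. Convergence Under Concave Clocks

Our first theorem is δ-passivity in input-output form.

**Theorem 1.** For every concave clock there are constants $\epsilon_0\in(0,1]$ and $C$, depending only on the clock, for which the following holds under the Smith protocol. Let $n$ and $x(0)$ be arbitrary. Let $p$ be a continuously differentiable input such that, for some constant $c\le\epsilon_0\lambda$,
$$\sum_j[p_j(t)-p_i(t)]_+\le c\qquad\text{for all } i \text{ and } t.$$
Then, for all $T\ge0$,
$$\int_0^T\dot{\bar x}^\top\dot p\,dt\;\ge\;\frac12\int_0^Ty^\top D(p)\,dt-Cc^2.\tag{4}$$

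The proof is in Appendix A. It rests on the fact that, under the Smith protocol, the decrements $[\psi_i-\psi_j]_+$ form the gradient of a convex function of the switching probabilities. This bounds the cross terms in (3) by the dissipation at the two times involved. When $r$ is nonincreasing, these terms have total weight $r(0)-1$, whereas the dissipation has weight $r(0)$. The remaining difficulty is that a nearly unused strategy can undergo large relative changes, however small $c/\lambda$ is. We handle this by following each entering cohort of agents separately.

**Corollary 1.** If the clock is concave, the protocol is Smith's, $\mathcal F$ is contractive and $c\le\epsilon_0\lambda$, then every solution satisfies
$$\lim_{t\to\infty}\ \inf_{\xi\in\mathbb{NE}(\mathcal F)}|x(t)-\xi\mu|=0 .$$

*Proof.* Contractivity gives $\dot{\bar x}^\top\dot p\le0$. By (4), $y^\top D$ is integrable, and Proposition 1 applies. ∎

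Strict contractivity is not needed, so symmetric zero-sum games are covered. The conclusions of Proposition 1 also follow for any dynamic payoff mechanism whose output meets the hypothesis of Theorem 1, has $p$ and $\dot p$ bounded, and satisfies $\sup_T\int_0^T\dot{\bar x}^\top\dot p<\infty$. The last condition is a weak form of δ-antipassivity [6]. Contractive games among several populations, each with its own concave clock and its own bound on $c/\lambda$, are handled by adding the inequalities (4).

## V. Limit Cycles Under All Other Clocks

**Theorem 2.** Suppose that the clock is not concave, and let $\lambda>0$ and $\epsilon\in(0,1]$. There are an $n$ and a strictly contractive game with $c\le\epsilon\lambda$ for which (EDM), under the Smith protocol, has an orbitally exponentially stable periodic orbit. At every point of this orbit,
$$\operatorname{Reg}\big(\bar x,\mathcal F(\bar x)\big)\ \ge\ \frac13\max_{i,j,\ \xi\in\Delta}\big(\mathcal F_j(\xi)-\mathcal F_i(\xi)\big)\ >0.\tag{5}$$

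Convergence therefore fails on an open set of initial states. The games that we construct are nonlinear and have many strategies. Their cycles are small in the state space when $\epsilon$ is small. Nevertheless, by (5), the average agent always forgoes a third of the largest payoff difference that the game can produce.

Corollary 1 and Theorem 2 give the characterization.

**Corollary 2.** A phase-type clock is safe for the Smith protocol if and only if its renewal function is concave.

For the full class of protocols considered in [1] and [4], the Poisson assumption cannot be relaxed.

**Theorem 3.** A phase-type clock is safe for the class of all IPC protocols if and only if it is the Poisson clock.

Theorems 2 and 3 are proved in Appendices B and C. The mechanism behind Theorem 2 is as follows. Suppose that $r'(t_0)>0$. Reward a strategy briefly, and penalize it $t_0$ time units later. The agents who joined are then revising at an increasing rate, which produces a negative supply $\int\dot{\bar x}^\top\dot p$. Most of the proof consists of turning this input into a solution generated by a static, strictly contractive game. For concave clocks, Theorem 3 uses a protocol that is not monotone in the payoff difference, as Definition 2 permits.

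## VI. Examples

### A. Clocks That Are Not Safe

If at least two sub-strategies must be completed between revisions, then $r(0)=\alpha s=0$. Since $r\to1$, the clock is not concave. This covers every Erlang clock with $m\ge2$. It also covers any clock preceded by a mandatory set-up task, however short.

Let $\sigma^2$ be the variance of the inter-revision time when $\lambda=1$. The renewal theorem gives $\int_0^\infty(r-1)=(\sigma^2-1)/2$ [16, Ch. XI]. A concave clock has $r\ge1$. Hence no non-Poisson clock with $\sigma^2\le1$ is safe for the Smith protocol.

### B. Clocks That Are Safe for the Smith Protocol

Brown [17] proved that a decreasing failure rate implies a concave renewal function. (For general distributions the converse is false [18].) Theorem 1 therefore covers every finite mixture of exponentials, which describes an agent that performs one task of a randomly drawn type.

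The rate requirement can be mild. Take $\alpha=(2/3,1/3)$ and $S=\operatorname{diag}(-2,-1/2)$. The inter-revision density $f$ and the renewal density are
$$f(t)=\tfrac43e^{-2t}+\tfrac16e^{-t/2},\qquad r(t)=1+\tfrac12e^{-t}.$$
We claim that $\lambda\ge2c$ suffices in every contractive game.

Normalize $\lambda=1$ and put $\nu=-r'$. The arithmetic–geometric mean inequality gives $f\ge2^{1/3}\nu$. We have $\dot x_i=x_iS+(y_i+v_i)\alpha$ and $y_i+v_i\ge y_i/2$. Hence $y_i\ge\frac12f*y_i$, and so $\nu*y_i\le2^{2/3}y_i$. Inequality (6) in Appendix A and Young's inequality then give
$$\int_0^T(r'*v)^\top\psi\le\Big(\tfrac16+\tfrac23\,2^{2/3}\Big)\int_0^Ty^\top D .$$
The coefficient is less than $r(0)=3/2$. The claim follows from (3) and Proposition 1.

## VII. Conclusion and Future Directions

Among phase-type clocks, concavity of the renewal function is exactly what the Smith dynamics need for a game-independent bound on $c/\lambda$ to guarantee convergence in contractive games. For the full IPC class, only the Poisson clock admits such a bound.

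Several questions remain. We have not determined the best $\epsilon_0$ for a given concave clock, or when it equals one. Our estimates use exponential tails, so heavy-tailed clocks require other arguments. It is also open which clocks are safe when the game is affine or the number of strategies is fixed.

## Appendix

### A. Proof of Theorem 1

In this subsection the protocol is Smith's. We write $q_i(p):=\sum_j[p_j-p_i]_+$ and $\nu:=-r'$. For a concave clock, $\nu\ge0$ and $\int_0^\infty\nu=r(0)-1$.

**Proposition 2.** For all $p,\hat p\in\mathbb R^n$ and all $i$,
$$\sum_j[\hat p_j-\hat p_i]_+\,[\psi_i(p)-\psi_j(p)]_+\le D_i(\hat p)^{1/3}D_i(p)^{2/3}.\tag{6}$$
Moreover, for all $i$ and $j$,
$$D_j(p)-D_i(p)\le\tfrac32\,q_j(p)\,[\psi_j(p)-\psi_i(p)]_+ .\tag{7}$$

*Proof.* The function
$$\mathcal K(d):=\frac12\int_0^\infty\Big(\sum_l[d_l-z]_+\Big)^2dz$$
is convex, continuously differentiable and positively homogeneous of degree three.

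Let $Q(z):=\sum_l[p_l-z]_+$, so that $\psi_i=\int_{p_i}^\infty Q$. Fix $i$ and set $d_j=[p_j-p_i]_+$. Then
$$\partial_j\mathcal K(d)=\int_0^{d_j}Q(p_i+z)\,dz=[\psi_i-\psi_j]_+ .$$
Euler's identity now gives
$$D_i(p)=d^\top\nabla\mathcal K(d)=3\mathcal K(d)=\tfrac32\int_{p_i}^\infty Q^2.\tag{8}$$

Define $\hat d$ from $\hat p$ in the same way. For $A>0$, convexity gives $\mathcal K(A\hat d)\ge\mathcal K(d)+(A\hat d-d)^\top\nabla\mathcal K(d)$. Equivalently,
$$\hat d^\top\nabla\mathcal K(d)\le\tfrac13A^2D_i(\hat p)+\tfrac23A^{-1}D_i(p).$$
Taking the infimum over $A$ proves (6).

If $p_j\ge p_i$, then $D_j\le D_i$ by (8). Otherwise $D_j-D_i=\frac32\int_{p_j}^{p_i}Q^2$, and $Q\le Q(p_j)=q_j$ on this interval. This proves (7). ∎

The next proposition concerns one strategy, with inflow $w$ and switching probability $q$.

**Proposition 3.** For every concave clock there are $M,C>0$ and $\epsilon_0\in(0,1]$, with $M\epsilon_0\le1/2$, for which the following holds. Let $q,w,a$ be continuous and nonnegative, with $q\le\epsilon_0$. Let the row vector $z$ solve
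$$\dot z=z(G-q\,s\alpha)+w\alpha,\qquad z(0)\ge0,$$
and put $u=zs$. Then, for all $T$,
$$\int_0^T\!\big[a^2\,(\nu*(ua))+M\epsilon_0\,a^3\,(\nu*u)\big]\le\int_0^T\!\big[(r(0)-\tfrac12)u+M\,\nu*w\big]a^3+C\,(z(0)\mathbf 1)\sup_{[0,T]} a^3.\tag{9}$$

*Proof.* The claim is trivial if $\nu\equiv0$, so assume otherwise.

*Step 1: Reduction to cohorts.* For fixed $q$ and $a$, both sides of (9) are linear in $(z(0),w)$. By superposition and Fubini's theorem, it suffices to treat the homogeneous equation started from a probability vector $\beta$, with constants independent of $q$ and $a$.

This solution is nonnegative because $q\le1$. Denote its value of $zs$ by $\rho$ and its mass $z\mathbf 1$ by $\sigma$. We must bound the left side of (9), with $u=\rho$, by $(r(0)-\frac12)\int\rho a^3$ plus

- $M\int\nu a^3$ when $\beta=\alpha$ (an entering cohort, with time measured from its entry);
- $C\sup a^3$ for arbitrary $\beta$ (the initial cohort).

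*Step 2: Bounds on $\rho$.* We have $\dot\sigma=-q\rho$ and $0\le\rho\le\bar s\sigma\le\bar s$. Therefore $\sigma(t-\tau)\le e^{\epsilon_0\bar s\tau}\sigma(t)$ for $0\le\tau\le t$. Variation of constants gives $\rho=\beta e^{Gt}s-r*(q\rho)$, and hence
$$\rho-\sigma=(\beta e^{Gt}s-1)-(r-1)*(q\rho).$$
Assume $\epsilon_0\bar s\le\gamma$, and put $\epsilon_1=C_0\epsilon_0\bar s/\gamma$. By (1),
$$\Big|\frac{\rho(t)}{\sigma(t)}-1\Big|\le C_0e^{-\gamma t}+\epsilon_1,$$
and consequently
$$\frac{(\nu*\rho)(t)}{\sigma(t)}\le(1+\epsilon_1)\int_0^\infty\nu(\tau)e^{\epsilon_0\bar s\tau}d\tau+C_0^2\,te^{-\gamma t}.$$

Let $\theta:=\frac14+\int_0^\infty\nu=r(0)-\frac34$. The last two estimates give a time $t_1$, depending only on the clock, such that for all sufficiently small $\epsilon_0$,
$$\nu*\rho\le\theta\rho\ \text{ on }[t_1,\infty),\qquad \nu*\rho\le\bar s\theta\ \text{ on }[0,\infty).\tag{10}$$
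The second bound uses only $\rho\le\bar s$.

If $\beta=\alpha$, then $1\le r\le r(0)$ implies $\rho\ge1-r(0)\epsilon_0\bar st_1$ on $[0,t_1]$. Decrease $\epsilon_0$ so that this is at least $1/2$. Then
$$\nu*\rho\le2\bar s\theta\rho\ \text{ on }[0,\infty)\quad\text{when }\beta=\alpha.\tag{11}$$

*Step 3: A weighted Young inequality.* For any positive function $A$,
$$a(\tau)a(t)^2\le\tfrac13A(t)^2a(\tau)^3+\tfrac23A(t)^{-1}a(t)^3.\tag{12}$$
Since $\nu$ is analytic and not identically zero, there is a $\zeta>0$ for which
$$Z:=\{t\in[0,t_1]\mid\nu(t)<\zeta\}$$
has measure at most $1/(16\bar s^2C_0)$. Set $M=\bar s\theta/\zeta$. Decrease $\epsilon_0$ once more, so that $8\bar s\theta M\epsilon_0\le1$. This implies $M\epsilon_0\le1/2$.

For an entering cohort, take $A=2\bar s$ on $Z$ and $A=1$ elsewhere. Since $\nu\le C_0$, we have $\int_\tau^\infty\nu(t-\tau)A(t)^2dt\le\theta$ for every $\tau$. Also,
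$$A^{-1}\,(\nu*\rho)\le\theta\rho+M\nu .$$
This follows from (11) on $Z$, and from (10) elsewhere. Multiply (12) by $\nu(t-\tau)\rho(\tau)$ and integrate over $0\le\tau\le t\le T$. The result is
$$\int_0^Ta^2\,(\nu*(\rho a))\le\int_0^T(\theta\rho+M\nu)\,a^3 .$$
By (11), $M\epsilon_0\,(\nu*\rho)\le\rho/4$. Since $\theta+\frac14=r(0)-\frac12$, this is the required bound.

For the initial cohort, take $A\equiv1$. By (10), $\nu*\rho\le\theta\rho+\bar s\theta\,1_{[0,t_1]}$. The same computation gives the required bound with $C=2\bar s\theta t_1$. ∎

*Proof of Theorem 1.* Let $a_i(t):=D_i(p(t))^{1/3}$, and let $w_i:=\sum_jy_j[p_i-p_j]_+$ be the inflow to strategy $i$. Since $q_j\le\epsilon_0$ and $M\epsilon_0\le1/2$, inequality (7) implies
$$\psi_i-\psi_j\le[\psi_i-\psi_j]_++M(D_i-D_j).$$
Evaluate this at time $t$, multiply by $y_i(\tau)[p_j(\tau)-p_i(\tau)]_+$, and sum over $i$ and $j$. By (6),
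$$-v(\tau)^\top\psi(t)\le\sum_i\Big[y_i(\tau)a_i(\tau)a_i(t)^2+M\epsilon_0\,y_i(\tau)a_i(t)^3-Mw_i(\tau)a_i(t)^3\Big].$$

Now multiply by $\nu(t-\tau)$ and integrate over $0\le\tau\le t\le T$. Each row of $x$ satisfies $\dot x_i=x_i(G-q_is\alpha)+w_i\alpha$, so Proposition 3 applies with $u=y_i$. The inflow terms cancel. Using $\psi_i\le c^2/2$ and $D_i\le c^3/2$, we obtain
$$\int_0^T(r'*v)^\top\psi\le\big(r(0)-\tfrac12\big)\int_0^Ty^\top D+Cc^3 .$$
Substituting into (3) and using $c\le1$ proves (4), with a larger $C$. Undoing the normalization $\lambda=1$ multiplies every term of (4) by $\lambda^2$. ∎

### B. Auxiliary Constructions

In this subsection, $\phi$ is a single function as in Definition 2 that is linear on some interval $[0,d_0]$ with $d_0>0$, and $\Psi(d)=\int_0^d\phi$. For $T$-periodic functions, $\langle\cdot\rangle$ denotes the mean and $\omega:=2\pi/T$. We set
$$(\mathcal Rg)(t):=r(0)g(t)+\int_0^\infty r'(\tau)g(t-\tau)\,d\tau .$$

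#### 1) One strategy facing a reservoir

Let $h$ be a continuously differentiable $T$-periodic scalar input that takes both signs, with $\phi(-h)\le1/2$. Consider
$$\dot z=z\big(G-\phi(-h)\,s\alpha\big)+\phi(h)\alpha,\qquad \xi:=z\mathbf 1,\quad u:=zs.\tag{13}$$
This describes a strategy with payoff $h$ that exchanges agents with a large reservoir of payoff zero.

The coefficient matrix is irreducible, with nonnegative off-diagonal entries and row sums $-\phi(-h)s$. Its transition matrix over one period is therefore nonnegative, with all row sums below one. Thus (13) has a unique periodic solution, which we call the *response* to $h$.

The response satisfies $\dot\xi=\phi(h)-u\phi(-h)$. Sending the initial time to $-\infty$ in the analogue of (2) gives $\dot u=\mathcal R\dot\xi$. Integration by parts then yields
$$\langle\dot\xi\dot h\rangle=-\big\langle(\mathcal R\dot\xi)\,\Psi(-h)\big\rangle.\tag{14}$$

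We repeatedly use the following limit. Suppose that $\phi(\pm h)=\eta g_\pm$, with $g_\pm$ fixed and $\eta\to0$. Then, uniformly in time,
$$u\to\kappa:=\frac{\langle g_+\rangle}{\langle g_-\rangle},\qquad \frac{\dot\xi}{\eta}\to g:=g_+-\kappa g_- .\tag{15}$$
Indeed, $\langle\dot\xi\rangle=0$ forces $u$ to take the value $\kappa$ somewhere. The identity $\dot u=\mathcal R\dot\xi$ then gives $\|u-\kappa\|_\infty=O\big(\eta(1+\|u\|_\infty)\big)$, and (15) follows.

We call such an input $h$ *active* for $\phi$ if it is a trigonometric polynomial and $\langle\dot\xi\dot h\rangle<0$.

**Proposition 4.** Let $t_0>0$.

(a) If $r'(t_0)>0$, there is a zero-mean trigonometric polynomial $P$, with $\max P=\|P\|_\infty$, such that $\eta P$ is active for $[\,\cdot\,]_+$ for all small $\eta>0$.

(b) If $r'(t_0)<0$, there are a bounded $\phi$ and a trigonometric polynomial $P$ that is active for $\eta\phi$ for all small $\eta>0$.

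*Proof.* Take continuous bumps $b_1,b_2\ge0$ of height one, supported in short disjoint intervals around $0$ and $t_0$. Choose the intervals so that $r'(t-\tau)$ has the sign of $r'(t_0)$ whenever $b_1(\tau)b_2(t)>0$.

(a) For zero-mean $P$, (15) holds with $\kappa=1$ and $g=P$. By (14), it suffices to achieve
$$\big\langle(\mathcal RP)\,[-P]_+^2\big\rangle>0 .$$
On the real line, $P_0=b_1-\delta b_2$ satisfies
$$\int(\mathcal RP_0)[-P_0]_+^2=\delta^2\iint r'(t-\tau)b_1(\tau)b_2(t)^2\,d\tau\,dt+O(\delta^3).$$
Fix $\delta\in(0,1/2)$ for which this is positive.

Repeat $P_0$ with period $T$ and subtract its mean, which is $O(1/T)$. Since $r'$ decays exponentially, the corresponding integral over one period tends to the one above as $T\to\infty$. Fix a large $T$, and approximate uniformly by a zero-mean trigonometric polynomial $P$. Its maximum is near $1$ and its minimum is near $-\delta$.

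(b) It suffices to achieve $\langle(\mathcal Rg)\Psi(-P)\rangle>0$, where $g$ is given by (15) with $g_\pm=\phi(\pm P)$. Let $b_3(t):=b_1(t-2t_0)$, and take
$$\phi(d)=[\min(d,2-d)]_++\delta\min([d]_+,1),\qquad P=b_3-b_1-Hb_2,$$
with the bumps repeated with period $T>3t_0$.

As $H\to\infty$, we have $\Psi(-P)/(\delta H)\to b_2$ uniformly. Also, $g_+=(1+\delta)b_3$, while $g_-$ converges boundedly and pointwise to $(1+\delta)b_1+\delta1_{\{b_2>0\}}$. Hence
$$\lim_{\delta\to0}\lim_{H\to\infty}\frac{T}{\delta H}\big\langle(\mathcal Rg)\Psi(-P)\big\rangle=T\big\langle b_2\,\mathcal R(b_3-b_1)\big\rangle .$$
The bump $b_3$ comes after $b_2$, so its contribution vanishes as $T\to\infty$. The right side thus tends to $-\iint r'(t-\tau)b_1(\tau)b_2(t)\,d\tau\,dt>0$.

Fix $T$, then $\delta$, then $H$, so that the required inequality holds. It persists when $P$ is uniformly approximated by a trigonometric polynomial. ∎

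#### 2) From an active input to a contractive curve

An active input has negative supply on average. A contractive game requires a sign condition for every pair of times, which we now arrange.

**Proposition 5.** Let $h^*$ be active for $\phi$, with degree $K$ and period $T$, and suppose that $\phi\le1/2$ on $[0,3\|h^*\|_\infty]$. For some $n$, (EDM) with protocol $\phi_j=\phi/n$ has a smooth $T$-periodic input $p^0$ and a $T$-periodic solution $x^0$ with the following properties.

1. For some $\delta>0$ and all $|t-\tau|\le T/2$,
$$\big(\bar x^0(t)-\bar x^0(\tau)\big)^\top\big(p^0(t)-p^0(\tau)\big)\le-\delta|t-\tau|^2.\tag{16}$$
2. $\max_t|\dot{\bar x}^0|\le2\min_t|\dot{\bar x}^0|$.
3. At all times, $|p_i^0|\le\|h^*\|_\infty$ for every $i$, and $\operatorname{Reg}(\bar x^0,p^0)\ge0.8\max h^*$.
4. If the response to $h^*$ has $1/2<u<2$, then $1/2\le ny_i^0\le C_K$ for all $i$ and $t$, where $C_K$ depends only on $K$.

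*Proof.* For an input $h$ of degree at most $K$, let $h^{(l)}$ be its $l$-th harmonic. Define its *spectrum* $\Gamma(h)\in\mathbb R^K$ by $\Gamma_l(h):=\langle\dot\xi\,\dot h^{(l)}\rangle$. The entries sum to $\langle\dot\xi\dot h\rangle$.

*Step 1: Making every harmonic negative.* For $2\le k\le K$, consider
$$P_k^\pm=\cos(1/k)+\cos\omega t\pm\delta_k\sin k\omega t .$$
For small $\eta'$, the input $\eta'P_k^\pm$ stays in the linear range of $\phi$. Thus (15) applies, and $g$ is a positive multiple of $P_k^\pm-(\kappa-1)[-P_k^\pm]_+$. Here $\kappa>1$, because $\langle P_k^\pm\rangle>0$.

When $\delta_k=0$, the function $[-P_k^\pm]_+$ is supported where $|\omega t-\pi|\le1/k$ modulo $2\pi$. There $\cos k\omega t$ has constant sign, so $\langle g\cos k\omega t\rangle\neq0$. Fix $\delta_k>0$, depending only on $k$, so small that this mean keeps its sign for both choices of $\pm$.

Only harmonics $1$ and $k$ occur in $P_k^\pm$. Moreover, $\langle g\dot P_k^\pm\rangle=0$, because $g$ is a function of $P_k^\pm$. With $\mathbf e_l$ the standard basis vectors, it follows that
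$$\Gamma(\eta'P_k^\pm)=\eta'^2\big(a_k^\pm(\mathbf e_k-\mathbf e_1)+o(1)\big),\qquad a_k^+a_k^-<0 .$$

Let $\bar\Gamma<0$ be the average entry of $\Gamma(h^*)$, and set $c_k:=\bar\Gamma-\Gamma_k(h^*)$. Form a list consisting of $h^*$ and, for each $k$, $\lfloor c_k/(a_k^\pm\eta'^2)\rfloor$ copies of $\eta'P_k^\pm$. The sign is chosen to make this number nonnegative. As $\eta'\to0$, the total spectrum of the list tends to $(\bar\Gamma,\dots,\bar\Gamma)$.

Fix $\eta'$ so small that all entries $\Gamma_l$ of the total spectrum are negative and the added inputs are bounded by $\|h^*\|_\infty$. By (15), we may also assume that their responses satisfy $1/2<u<C_K$, where $C_K\ge2$ depends only on $K$.

*Step 2: Symmetrization.* Replace each input in the list by its $L$ time shifts through multiples of $T/L$. Collect the resulting inputs and responses in vectors $h,\xi\in\mathbb R^J$. By uniform convergence of Riemann sums,
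$$L^{-1}\dot\xi(t)^\top\dot h(\tau)\to\sum_{l=1}^K\Gamma_l\cos l\omega(t-\tau)+(\text{an odd function of }t-\tau),$$
uniformly in $(t,\tau)$ as $L\to\infty$.

Integrate over $[t_1,t_1+\ell]^2$, where $0\le\ell\le T/2$. The odd part drops out, leaving
$$\frac{(\xi(t_1+\ell)-\xi(t_1))^\top(h(t_1+\ell)-h(t_1))}{L}=\sum_l\Gamma_l\Big(\frac{2\sin(l\omega\ell/2)}{l\omega}\Big)^2+o(1)\,\ell^2\le\Big(\frac{4\Gamma_1}{\pi^2}+o(1)\Big)\ell^2 .$$
Likewise, $L^{-1}|\dot\xi(t)|^2$ converges uniformly to a positive constant. We can therefore fix $L$ so that $(\xi,h)$ satisfies an inequality of the form (16), $\max|\dot\xi|<2\min|\dot\xi|$, and $\max_jh_j(t)>0.9\max h^*$ for all $t$.

*Step 3: A finite reservoir.* For $n>J$, let $p^0=(h_1,\dots,h_J,0,\dots,0)$. With this input, (EDM) is linear and periodic. It preserves the compact convex set of states for which $\sum_ix_i=\mu$ and the last $n-J$ rows coincide. Brouwer's theorem gives a periodic solution $x^0$ in this set.

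On this set $\sum_iy_i=1$. Writing $u_j=ny_j$, we find for $j\le J$ that
$$nv_j=\phi(h_j)-u_j\phi(-h_j)+\frac1n\sum_{i\le J}\Big[u_i\big(\phi(h_j-h_i)-\phi(h_j)\big)-u_j\big(\phi(h_i-h_j)-\phi(-h_j)\big)\Big].$$
Hence $(nx_1^0,\dots,nx^0_J)$ solves a linear periodic system whose coefficients are within $O(1/n)$ of those of $J$ uncoupled equations (13). The uncoupled system has no Floquet multiplier equal to one. Therefore these rows converge in $C^1$ to the responses as $n\to\infty$.

For $i>J$, conservation of mass gives $ny_i^0\to1$, and also $\sum_{i>J}(n\dot{\bar x}_i^0)^2=O(1/n)$. These strategies have payoff zero, so they do not contribute to (16), and $(\bar x^0)^\top p^0=O(1/n)$. All four properties follow for large $n$. ∎

#### 3) From a contractive curve to a game

We use two extension theorems.

- *Whitney [19].* Let $f$ and $B$ be continuous, vector- and matrix-valued, on a compact subset of $\mathbb R^n$. If $f(a)-f(a')-B(a')(a-a')=o(|a-a'|)$ uniformly on that set, then $f$ has a $C^1$ extension to $\mathbb R^n$ whose derivative on the set is $B$.
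- *Bauschke [20].* Let $f$ map a nonempty subset of $\mathbb R^n$ into $\mathbb R^n$ and be firmly nonexpansive, meaning $|f(a)-f(a')|^2\le(a-a')^\top(f(a)-f(a'))$. Then $f$ has a firmly nonexpansive extension to $\mathbb R^n$ with values in the closed convex hull of its range.

**Proposition 6.** Let $\bar x^0$ and $p^0$ be $T$-periodic $C^1$ curves satisfying (16), and let $b>\max_{i,t}|p_i^0(t)|$. For every sufficiently large $\Lambda$, there is a strictly contractive game $\mathcal F:\mathbb R^n\to[-b,b]^n$ such that
$$\mathcal F(\bar x^0(t))=p^0(t),\qquad D\mathcal F(\bar x^0(t))\,e=-\Lambda e\quad\text{for all } e\perp\dot{\bar x}^0(t).$$

*Proof.* Write $v^0=\dot{\bar x}^0$. By (16), $(v^0)^\top\dot p^0\le-\delta$. Also, $|\bar x^0(t)-\bar x^0(\tau)|$ is bounded below by a positive multiple of $|t-\tau|$ for $|t-\tau|\le T/2$. For large $\Lambda$, the matrix
$$B:=\frac{\dot p^0(v^0)^\top}{|v^0|^2}-\Lambda\Big(I-\frac{v^0(v^0)^\top}{|v^0|^2}\Big)$$
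has a negative definite quadratic form at every $t$. Since $Bv^0=\dot p^0$, Whitney's theorem gives a $C^1$ map $F_0$ with value $p^0$ and derivative $B$ along the curve.

We claim that, on a thin compact neighborhood $\mathcal N$ of the curve and for some $\delta'>0$,
$$(a-a')^\top\big(F_0(a)-F_0(a')\big)\le-\delta'|a-a'|^2.\tag{17}$$
Choose $\varrho>0$ so that $DF_0$ is uniformly negative definite within distance $2\varrho$ of the curve. Integration along segments handles the pairs with $|a-a'|\le\varrho$. The remaining pairs are handled by (16) and continuity, once $\mathcal N$ is thin enough.

Let $F_1:=F_0+\zeta\tanh$, where $\tanh$ acts on each coordinate. For thin $\mathcal N$ and small $\zeta>0$, the map $F_1$ satisfies (17) with $\delta'/2$, and $F_1(\mathcal N)\subset[-b+\zeta,b-\zeta]^n$. Since $F_1$ is Lipschitz on $\mathcal N$, a small positive multiple of $-F_1$ is firmly nonexpansive there.

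Extend this map by Bauschke's theorem, undo the scaling, and mollify. The result is a smooth map $F_2$ with values in the same cube and with $DF_2$ negative semidefinite. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near the curve and supported in the interior of $\mathcal N$. Define
$$\mathcal F:=F_2+\chi\,(F_1-F_2)-\zeta\tanh .$$
This map equals $F_0$ near the curve and takes values in $[-b,b]^n$. As the mollification scale tends to zero, the middle term tends to zero in $C^1$. The derivative of the last term is negative definite everywhere, and uniformly so on the support of $\chi$. Hence $D\mathcal F$ is negative definite everywhere when the scale is small. ∎

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Since the clock is not concave, $r'(t_0)>0$ for some $t_0>0$. Take $P$ from Proposition 4(a), and let $h^*=\eta P$ with $\eta$ small. By (15), its response satisfies $1/2<u<2$.

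*Step 1: The orbit.* Apply Proposition 5. Dividing the Smith protocol by $n$ is equivalent to dividing the payoffs by $n$. We therefore use the Smith protocol itself, and from now on $p^0$ denotes the divided input.

Apply Proposition 6 with $b=1.1\,\eta\|P\|_\infty/n$. The resulting strictly contractive game has $x^0$ as a closed-loop solution. It satisfies $c\le2nb\le\epsilon$ for small $\eta$. Its payoff differences are at most $2b$, while the regret on the orbit is at least $0.8\,\eta\|P\|_\infty/n>2b/3$. This proves (5).

It remains to prove stability. Below, $C$ and $C_1$ denote constants that depend only on the clock and on $P$. Constants denoted $C'$ may also depend on $\eta$, $n$ and $x^0$, but not on $\Lambda$.

*Step 2: Estimates independent of $n$.* The net flow from $i$ to $j$ is $y_i[d]_+-y_j[-d]_+$, where $d=p_j-p_i$. Its difference quotients in $d$ lie between $y_i$ and $y_j$. Hence
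$$\mathcal V(y^0,p)-\mathcal V(y^0,\hat p)=\mathsf L\,(p-\hat p),$$
where $\mathsf L$ is the Laplacian of a complete graph. By property 4 of Proposition 5, its edge weights lie in $[1/(2n),C_K/n]$. Therefore
$$|\mathsf Le|\le C_K|e|\ \ (e\in\mathbb R^n),\qquad e^\top\mathsf Le\ge\tfrac12|e|^2\ \ (e\in T\Delta).\tag{18}$$
The map $\mathcal V$ is linear in its first argument, and for $p\in[-b,b]^n$,
$$|\mathcal V(\tilde y,p)|\le4nb\,|\tilde y|\le C\eta|\tilde y| .\tag{19}$$

Next, let $U:=x-\bar x\alpha$. Its rows sum to zero, and
$$\dot U=UG+\bar x\,\alpha G,\qquad y=Us+r(0)\bar x .$$
Choose an inner-product norm on zero-sum rows in which $e^{Gt}$ contracts at a rate $\gamma_1>0$. Let $\|U\|$ be the root sum of squares of the norms of the rows.

Along the orbit, $\dot U^0$ is the periodic solution of the same equation with $\bar x$ replaced by $v^0=\dot{\bar x}^0$. Thus $\|\dot U^0\|\le C\max|v^0|$. By property 2 of Proposition 5,
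$$\|\dot U^0(t)\|\le C|v^0(t)|\quad\text{for all }t.\tag{20}$$

*Step 3: A Lyapunov function.* The closed curve $\bar x^0$ is embedded, and its velocity is Lipschitz and nonzero. The nearest-point projection onto it is therefore well defined and Lipschitz in a neighborhood [21]. For a solution near the orbit, write
$$\bar x=\bar x^0(\vartheta)+e,\quad e\perp v^0(\vartheta),\qquad E:=U-U^0(\vartheta),\qquad \tilde v:=v-v^0(\vartheta).$$
Then $e\in T\Delta$. The phase $\vartheta$ is Lipschitz in time, with a constant independent of $\Lambda$, because $v$ is bounded independently of $\Lambda$. Almost everywhere,
$$\dot e=\tilde v-(\dot\vartheta-1)v^0(\vartheta),\qquad \dot E=EG+e\,\alpha G-(\dot\vartheta-1)\dot U^0(\vartheta).$$
Orthogonality gives $e^\top\dot e=e^\top\tilde v$. Differentiating $e^\top v^0(\vartheta)=0$ gives
$$|\dot\vartheta-1|\,|v^0(\vartheta)|\le|\tilde v|+C'|e| .\tag{21}$$
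By Proposition 6, $p=p^0(\vartheta)-\Lambda e+o(|e|)$, uniformly in $\vartheta$. Hence
$$\tilde v=\mathcal V\big(Es+r(0)e,\,p\big)+\mathsf L\big(-\Lambda e+o(|e|)\big).$$

Take $\Lambda$ large compared with $C$ and $C'$, and then restrict to a sufficiently small neighborhood of the orbit. By (18)–(21), almost everywhere,
$$\tfrac{d}{dt}|e|\le-\tfrac14\Lambda|e|+C_1\eta\|E\|,\qquad \tfrac{d}{dt}\|E\|\le-\gamma_1\|E\|+C_1\Lambda|e|+C_1\eta\|E\| .$$
Consequently $\mathcal L:=8C_1|e|+\|E\|$ satisfies
$$\dot{\mathcal L}\le-C_1\Lambda|e|-\big(\gamma_1-(8C_1^2+C_1)\eta\big)\|E\| .$$
Because $C_1$ does not depend on $\eta$, $n$ or $\Lambda$, we may choose $\eta$ at the outset so that the last bracket is positive. Then $\mathcal L$ decays exponentially near the orbit. Since $\mathcal L$ is comparable to the distance from the orbit, the proof is complete. ∎

*Proof of Theorem 3.* Suppose that the clock is Poisson, so that $r\equiv1$. For any IPC protocol and contractive game with $c\le1$, inequality (3) shows that $y^\top D$ is integrable. Proposition 1 then gives convergence. This is the result of [4].

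Suppose now that the clock is not Poisson, and let $\epsilon\in(0,1]$. Then $r'(t_0)\ne0$ for some $t_0>0$. If $r'(t_0)>0$, Theorem 2 applies.

If $r'(t_0)<0$, take $\phi$ and $P$ from Proposition 4(b). Choose $\eta$ so small that $P$ is active for $\eta\phi$ and $\eta\sup\phi\le\min(\epsilon,1/2)$. Propositions 5 and 6 give a strictly contractive game that has a periodic solution under the IPC protocol $\eta\phi/n$, and $c\le\epsilon$. The regret along this solution is at least $0.8\max P>0$, so it does not converge to $\mathbb{NE}(\mathcal F)$. Since $\epsilon$ was arbitrary, the clock is not safe. ∎
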